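\documentclass[12pt, a4paper]{amsart}
\usepackage{amssymb,latexsym}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cav}{\mathrm{Cav}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lv}{\underline v}
\newcommand{\uv}{\overline v}
\newcommand{\lu}{\underline u}
\newcommand{\uu}{\overline u}

\begin{document}

\title[Stable stage games and the Cav\,$u$ theorem]{Repeated games of incomplete information with uncountably many states: stable stage games and the Cav\,$u$ theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

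\begin{abstract}
We study zero-sum repeated games with incomplete information on one side, countable sets of actions, and bounded payoff matrices $A^k$ that are only assumed to be measurable in a state $k$ from a Polish space. In this setting the Cav\,$u$ theorem of R.~Aumann and M.~Maschler can fail.

We show that its failure is controlled by the matrices $A^k$ taken one at a time. Let $\lambda(B)$ be the largest gap with which a matrix $B$ contains arbitrarily long versions of the game ``the larger number wins''. The limiting error term is at most the prior mean of $\lambda(A^k)$. If this mean is zero, then the values exist and converge to Cav\,$u$, which is the uniform value. For every game and prior the bound is the exact worst case over the games obtained by duplicating actions and charging bounded fees known only to the informed player.

If every $A^k$ has at most $q\geq3$ different rows and entries in $[-1,1]$, the largest possible error term of the $N$-stage game has the order $\ln q/\ln(qN)$. For $q=3$ this order is attained by rock--paper--scissors played with face-down cards.
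\end{abstract}

\maketitle

\section{Introduction}\label{sect_intro}
In the model of R.~Aumann and M.~Maschler (see the books \cite{AM} and \cite{MSZ}), a state $k\in K$ is drawn from a prior $\rho$ and shown to Player~1 only. A zero-sum matrix game $A^k$ is then played $N$ times. Actions are observed and payoffs are not. The basic theorem of the theory concerns finite sets of states and actions. It says that the value $v_N(\rho)$ converges to $\cav[u](\rho)$, the concavified value of the game in which nobody knows the state. Moreover, this number is the uniform value: each player can nearly guarantee it with one strategy in all sufficiently long games.

The classical proof of convergence bounds the error term $v_N(\rho)-\cav[u](\rho)$ by the variation of the beliefs of Player~2. A.~Neyman~\cite{Neyman} estimated this variation by the entropy of $\rho$. F.~Sandomirskiy~\cite{San} found the exponent of its maximal growth for every countably supported prior. He also proved that the growth is linear when $\rho$ has a continuous component, and outlined a game whose error term does not vanish. He pointed to the discontinuity of payoffs in the state and suggested that some regularity in $k$ should be required. The other extensions known to us keep a finiteness assumption. F.~Gensbittel~\cite{Gen} treats finite $K$ and infinite sets of actions, and a bound for finite sets of actions that does not depend on $K$ is announced in~\cite{Neyman}.

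We show that regularity in the state can be dispensed with altogether. To a bounded matrix $B$ we attach a number $\lambda(B)\geq0$, the largest gap with which $B$ contains arbitrarily long versions of the game ``the larger number wins''. We call $B$ \emph{stable} if $\lambda(B)=0$. Our main result is that for countable sets of actions and bounded measurable payoffs
\begin{equation}\label{eq_intro}
0\leq\limsup_{N\to\infty}v_N(\rho)-\cav[u](\rho)\leq\int_K\lambda(A^k)\,d\rho(k).
\end{equation}
(Section~\ref{sect_results} gives the form that does not presuppose the existence of values.) The right-hand side never compares two states. In particular, the whole Aumann--Maschler theorem holds as soon as almost every $A^k$ is stable, although Player~1 may be able to reveal new payoff-relevant information at every stage.

Stability is not necessary for an individual game, as the case of finite $K$ shows. But it is necessary for the theorem to be robust. Let us duplicate the actions and charge for each copy a bounded fee, known only to Player~1. This does not change $\lambda$. We prove that, starting from any game and any prior, such fees bring the error term arbitrarily close to the right-hand side of~(\ref{eq_intro}). If that side is positive, they also destroy the uniform value.

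The convergence we obtain is much slower than the classical one. If every $A^k$ has at most $q\geq3$ different rows, the worst error term has the order $\ln q/\ln(qN)$. Here is an example with $q=3$. An infinite deck consists of independent cards, each being rock, paper or scissors with probabilities $\frac23,\frac16,\frac16$. Only Player~1 sees the faces. At each stage both players name a card, and the named cards are compared without being turned over. The value of this game has the exact order $1/\ln N$.

Our strategy for Player~2 does not compute beliefs. Like the response-based approachability strategies of A.~Bernstein and N.~Shimkin~\cite{BS}, it uses only replies to mixed actions. It answers a harmonically weighted average of past actions, after a harmonically distributed delay. Harmonic weights and their analysis through the Hilbert transform are due to M.~Fishelson and M.~Mohri~\cite{FM}, who used them for high-dimensional calibration and approachability (see also~\cite{Sharp}). Our upper bound for $q$ rows adapts that idea. The main new steps are to show that the loss of this strategy is asymptotically at most $\lambda(A^k)$ for an arbitrary bounded matrix, and to construct the games that match both bounds.

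\section{Repeated games with incomplete information: the model}\label{sect_model}
Throughout the paper a \emph{game} is a $4$-tuple $\Gamma=(K,I,J,A)$. Here $K$ is a Polish space, the sets of actions $I$ and $J$ are countable, and $A^k(i,j)$ is a bounded function that is Borel in $k$. The prior is $\rho\in\Delta(K)$, where $\Delta(\cdot)$ stands for Borel probability measures. We extend $A^k$ bilinearly to $\Delta(I)\times\Delta(J)$ and write $A^\mu=\int A^k\,d\mu(k)$.

At stage $n$ the players simultaneously choose $i_n\in I$ and $j_n\in J$. Both know all previous actions, and Player~1 also knows $k$. Behavioral strategies $\sigma$ and $\tau$ give Player~1, the maximizer, the payoff
$$g_N(\sigma,\tau)=\frac1N\,\E\sum_{n=1}^NA^k(i_n,j_n)$$
in the $N$-stage game $\Gamma_N(\rho)$. By Kuhn's theorem, the players may also use private lotteries made before the game. Since values need not exist, we set
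\begin{align*}
\lv_N(\rho)&=\sup_\sigma\inf_\tau g_N, & \uv_N(\rho)&=\inf_\tau\sup_\sigma g_N,\\
\lv_\infty(\rho)&=\sup_\sigma\liminf_{N\to\infty}\inf_\tau g_N, & \uv_\infty(\rho)&=\inf_\tau\limsup_{N\to\infty}\sup_\sigma g_N,\\
\lu(\mu)&=\sup_{x\in\Delta(I)}\inf_{y\in\Delta(J)}A^\mu(x,y), & \uu(\mu)&=\inf_{y\in\Delta(J)}\sup_{x\in\Delta(I)}A^\mu(x,y).
\end{align*}
The bars are dropped when the lower and the upper quantities coincide. Then $v_\infty$ is the \emph{uniform value} and $u$ is the value of the \emph{non-revealing game}.

For a bounded function $U$ on $\Delta(K)$, let $\cav[U](\rho)$ be the supremum of $\sum_sp_sU(\rho_s)$ over all finite convex decompositions $\rho=\sum_sp_s\rho_s$ with $p_s>0$. Only measures $\rho_s\ll\rho$ occur here. When the values exist, the error term is
$$\err[\Gamma_N(\rho)]=v_N(\rho)-\cav[u](\rho).$$
Player~1 can draw a signal $s$ with posterior $\rho_s$ and then keep using a mixed action that is nearly optimal for $\lu(\rho_s)$. This is the splitting strategy of~\cite{AM}. It shows that $\cav[\lu](\rho)\leq\lv_N(\rho)$ for all $N$ and that
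\begin{equation}\label{eq_chain}
\cav[\lu](\rho)\leq\lv_\infty(\rho)\leq\liminf_{N\to\infty}\lv_N(\rho)\leq\limsup_{N\to\infty}\uv_N(\rho)\leq\uv_\infty(\rho).
\end{equation}

\subsection{Ladders and stable matrices}
Let $B$ be a bounded matrix with countably many rows and columns. The \emph{gap} of a finite or infinite sequence of pairs $(i_n,j_n)$ is
$$\inf_{m<n}B(i_n,j_m)-\sup_{m\geq n}B(i_n,j_m).$$
A sequence with a positive gap is called a \emph{ladder}. In a ladder each row does well against the earlier columns and badly against the others. For $d\in\{2,3,\dots,\infty\}$, let $\lambda_d(B)$ be the supremum of the gaps of sequences of length $d$. Constant sequences have zero gap, and passing to a subsequence cannot decrease the gap. So we can define
$$\lambda(B)=\lim_{d\to\infty}\lambda_d(B),\qquad\mbox{and}\qquad 0\leq\lambda_\infty(B)\leq\lambda(B)\leq2\|B\|_\infty.$$
We call $B$ \emph{stable} if $\lambda(B)=0$. The word is borrowed from model theory. The function $k\mapsto\lambda(A^k)$ is Borel, and we put
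$$\Lambda(\Gamma,\rho)=\int_K\lambda(A^k)\,d\rho(k).$$

\begin{remark}\label{rem_examples}
The following matrices are stable.
\begin{itemize}
\item Matrices whose rows, or whose columns, form a totally bounded set in the supremum norm. Indeed, any two rows, and any two columns, of a ladder differ by at least its gap. Examples are matrices with finitely many different rows or columns, and restrictions of continuous functions on a product of compact spaces.
\item Matrices $B(i,j)=\langle f_i,g_j\rangle$ with bounded vectors in a Hilbert space. By Hilbert's inequality $\sum_{n\neq m}B(i_n,j_m)/(n-m)=O(d)$ for sequences of length $d$, while a ladder with gap $t$ makes this sum at least $(1+o(1))\,t\,d\ln d$.
\item Zero-one matrices that, for some $s$, have no $s\times s$ submatrix of ones. A ladder of length $2s$ contains such a submatrix.
\end{itemize}
In the results below, the reason why $A^k$ is stable may change with $k$ in an arbitrary way.
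\end{remark}

\begin{remark}
The condition $\lambda_\infty(B)=0$ is a one-sided form of the double limit condition of A.~Grothendieck~\cite{Gro}. Conditions of this kind are known to imply the minimax theorem for one-stage games; see N.~Young~\cite{Young} and, for zero-one matrices, S.~Hanneke, R.~Livni and S.~Moran~\cite{HLM}.
\end{remark}

\section{The results}\label{sect_results}
\subsection{The limit}
\begin{theorem}\label{th_main}
For every game $\Gamma$ and every $\rho\in\Delta(K)$,
\begin{equation}\label{eq_main}
\uv_\infty(\rho)\leq\cav[\lu](\rho)+\Lambda(\Gamma,\rho).
\end{equation}
If $A^k$ is stable for $\rho$-almost all $k$, then $u(\mu)$ and $v_N(\mu)$ exist for all $\mu\ll\rho$ and all $N$, the uniform value $v_\infty(\rho)$ exists, and
$$v_\infty(\rho)=\lim_{N\to\infty}v_N(\rho)=\cav[u](\rho).$$
\end{theorem}

To state the converse we need a definition. A game $\Gamma'=(K\times\Xi,I',J',A')$ with a prior $\rho'=\rho\otimes\nu$ is an \emph{extension of $(\Gamma,\rho)$ by fees} if
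$$A'^{\,k,\xi}(i',j')=A^k\big(r(i'),c(j')\big)-a^{k,\xi}(i')+b^{k,\xi}(j')$$
for some surjections $r:I'\to I$, $c:J'\to J$ and some bounded Borel functions $a$ and $b$. Thus every action comes in several copies, and each player pays the other a fee that depends on the state and on his own action only.

Every sufficiently long sequence of pairs has a long subsequence along which both fees are almost constant, and the same is true for infinite sequences. Hence $A'^{\,k,\xi}$ and $A^k$ have the same $\lambda$ and the same $\lambda_\infty$. In particular, $\Lambda(\Gamma',\rho')=\Lambda(\Gamma,\rho)$. We mark the values of $\Gamma'$ by primes.

\begin{theorem}\label{th_converse}
For every game $\Gamma$, every $\rho\in\Delta(K)$ and every $\eps>0$, there is an extension by fees such that for all $N$
$$\lv'_N(\rho')\geq\max\big\{\cav[\uu'](\rho'),\ \lv'_\infty(\rho')\big\}+\Lambda(\Gamma,\rho)-\eps.$$
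\end{theorem}

Theorem~\ref{th_main} compares the upper values with $\lu$, and Theorem~\ref{th_converse} compares the lower values with $\uu$. So, whichever values are used to define the error term, the supremum of its limit superior over all extensions by fees is exactly $\Lambda(\Gamma,\rho)$. In view of~(\ref{eq_chain}) we also get a criterion.

\begin{corollary}\label{cor_criterion}
For every game $\Gamma$ and prior $\rho$ the following are equivalent:
\begin{enumerate}
\item $A^k$ is stable for $\rho$-almost all $k$;
\item $\lv'_N(\rho')\to\cav[\lu'](\rho')$ in every extension by fees;
\item every extension by fees has a uniform value.
\end{enumerate}
\end{corollary}

Theorem~\ref{th_main} is proved in Sections~\ref{sect_ladders} and~\ref{sect_upper}, and Theorem~\ref{th_converse} in Subsection~\ref{subsect_tickets}.

\subsection{The speed of convergence}
Consider games that are finite in every state, although the way the actions are grouped depends on the state.

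\begin{theorem}\label{th_rate}
Let $q\geq3$ be an integer.
\begin{enumerate}
\item If every $A^k$ has at most $q$ different rows or at most $q$ different columns, then for all $\rho$ and $N$
$$\err[\Gamma_N(\rho)]\leq11\,\|A\|_\infty\,\frac{\ln q}{\ln(qN)}.$$
\item There are a game with $\|A\|_\infty=1$ and a prior $\rho$ such that every $A^k$ has at most $q$ different rows and at most $q$ different columns, $u\equiv0$, and for all $N$
$$\err[\Gamma_N(\rho)]\geq\frac1{22}\cdot\frac{\ln q}{\ln(qN)}.$$
\end{enumerate}
\end{theorem}

All values here exist by Theorem~\ref{th_main} and Remark~\ref{rem_examples}. The first part is proved in Section~\ref{sect_upper} and the second in Subsection~\ref{subsect_cards}.

\section{Ladders: averaging}\label{sect_ladders}
This section deals with a single bounded matrix $B$. For a sequence $(i_n,j_n)_{n\in\Z}$ and $N,l\in\N$, let
$$\varphi(l)=\frac1N\sum_{n=1}^N\big[B(i_n,j_{n-l})-B(i_{n-l},j_n)\big].$$
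This is the mean advantage of being $l$ stages ahead of the opponent rather than $l$ stages behind. With $H_L=\sum_{l=1}^L1/l$, define
$$h_{N,L}(B)=\sup\ \frac1{H_L}\sum_{l=1}^L\frac{\varphi(l)}l,$$
where the supremum is over all sequences. Clearly $0\leq h_{N,L}(B)\leq2\|B\|_\infty$. We will see that $h_{N,L}(A^k)$ bounds the loss of Player~2 in state $k$.

\begin{proposition}\label{prop_harmonic}
$\displaystyle\limsup_{L\to\infty}\limsup_{N\to\infty}h_{N,L}(B)\leq\lambda(B)$.
\end{proposition}

The proof is preceded by three lemmas, which say that randomization does not create wider ladders. They are one-sided quantitative relatives of known results: the Fubini theorem of S.~Simons~\cite{Simons}, the quantitative Krein theorem of~\cite{FHMZ}, and the preservation of stability under randomization proved by I.~Ben~Yaacov and H.~J.~Keisler~\cite{BK}. We give direct proofs.

\subsection{Random ladders}
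\begin{lemma}\label{lm_fubini}
Let $a$ be a bounded matrix indexed by $\N\times\N$, and let $P$ be a finitely additive probability on all subsets of $\N$. Then
$$\int\!\Big(\int a(n,m)\,P(dn)\Big)P(dm)-\int\!\Big(\int a(n,m)\,P(dm)\Big)P(dn)\leq\lambda_\infty(a).$$
\end{lemma}
\begin{proof}
Applied to indicator functions, the two iterated integrals define finitely additive probabilities $P_1$ and $P_2$ on $\N^2$. Both give a rectangle $Q=R\times C$ the mass $|Q|=P(R)P(C)$. Suppose that the left-hand side exceeds some $t>0$. Then
$$0<\int(a-t)\,dP_1-\int a\,dP_2=\int_\R\big(P_1\{a>\beta+t\}-P_2\{a>\beta\}\big)\,d\beta.$$
Fix $\beta$ for which the last integrand is positive. Put $E_+=\{a>\beta+t\}$, $E_-=\{a\leq\beta\}$, and
$$F(Q)=P_1(E_+\cap Q)+P_2(E_-\cap Q)-|Q|.$$
The function $F$ is additive on rectangles, $F(\N^2)>0$, and
\begin{equation}\label{eq_F}
F(Q)\leq\min\big\{P_1(E_+\cap Q),\,P_2(E_-\cap Q)\big\}\leq|Q|.
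\end{equation}
Call $Q$ \emph{good} if $F(Q)>0$. We claim that for every good rectangle $R_0\times C_0$:
\begin{enumerate}
\item[(a)] there are $j\in C_0$ and a good $R'\times C'\subset R_0\times C_0$ with $R'\times\{j\}\subset E_+$;
\item[(b)] there are $i\in R_0$ and a good $R'\times C'\subset R_0\times C_0$ with $\{i\}\times C'\subset E_-$.
\end{enumerate}

Let $s\in(0,1]$ be the supremum of $F(Q)/|Q|$ over subrectangles of $R_0\times C_0$ with positive mass. Choose a subrectangle $Q=R\times C$ with
$$F(Q)>s(1-s/2)|Q|\geq s|Q|/2.$$
By~(\ref{eq_F}), $P_1(E_+\cap Q)>s|Q|/2$. Hence for some $j\in C$ the set $R'=\{n\in R:(n,j)\in E_+\}$ satisfies $P(R')\geq sP(R)/2$. Then
$$F\big((R\setminus R')\times C\big)\leq s(1-s/2)|Q|<F(Q),$$
so $R'\times C$ is good. This proves (a). The same argument with $P_2$ and $E_-$ proves (b).

Starting from $\N^2$, apply (b) and (a) alternately to nested good rectangles. We get $i_1,j_1,i_2,j_2,\dots$ with $(i_n,j_m)\in E_+$ for $m<n$ and $(i_n,j_m)\in E_-$ for $m\geq n$. Thus $\lambda_\infty(a)\geq t$.
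\end{proof}

\begin{lemma}\label{lm_random}
Let $a$ be a uniformly bounded random matrix indexed by $\N\times\N$. If $\lambda_\infty(a)\leq t$ almost surely, then
$$\inf_{m<n}\E\big[a(n,m)-a(m,n)\big]\leq t.$$
\end{lemma}
\begin{proof}
Let $b(n,m)=a(n,m)-a(m,n)$, and denote the infimum by $c$. By weak compactness and Mazur's lemma, every bounded sequence $(\zeta_n)$ in a Hilbert space has norm-convergent convex combinations $\zeta'_r\in\mathrm{conv}\{\zeta_n:n\geq r\}$.

Apply this to $\zeta_n=(2^{-m}b(n,m))_{m\in\N}$ in $L^2(\Omega;\ell^2)$, and pass to an almost surely convergent subsequence. We get non-random finitely supported $p_r\in\Delta(\{r,r+1,\dots\})$ and random variables $Y_m$ such that
\begin{equation}\label{eq_first_limit}
\sum_np_r(n)\,b(n,m)\to Y_m\quad\mbox{almost surely, for every }m.
\end{equation}
Here $\E Y_m\geq c$. Now apply the same fact to the sequence $\sum_mp_r(m)Y_m$. After replacing each $p_r$ by a convex combination of $p_r,p_{r+1},\dots$, which preserves~(\ref{eq_first_limit}), we also have $\sum_mp_r(m)Y_m\to Y$ almost surely, with $\E Y\geq c$.

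For $S\subset\N$, let $P(S)$ be the limit of $p_r(S)$ along a fixed free ultrafilter. Almost surely $Y=\int\big(\int b(n,m)P(dn)\big)P(dm)$, which is the left-hand side in Lemma~\ref{lm_fubini}. So $Y\leq t$ almost surely, and $c\leq t$.
\end{proof}

\begin{lemma}\label{lm_finite}
For every bounded $B$ and $\eps>0$ there is $D\in\N$ with the following property. For any random sequence $(i_n,j_n)_{n=1}^D$ there are $m<n$ such that
$$\E\big[B(i_n,j_m)-B(i_m,j_n)\big]<\lambda(B)+\eps.$$
\end{lemma}
\begin{proof}
Choose a finite $d$ with $\lambda_d(B)<\lambda(B)+\eps$. Let $\mathcal A$ be the set of $\N\times\N$ matrices $a$ with $\|a\|_\infty\leq\|B\|_\infty$ and $\lambda_d(a)\leq\lambda_d(B)$. It is compact and metrizable in the product topology, because $\lambda_d$ is a supremum of continuous functions.

Suppose there is a counterexample for every $D$. Extend each of them arbitrarily to an infinite sequence. Then $a(n,m)=B(i_n,j_m)$ is a random element of $\mathcal A$. Under a weak limit point of these laws, as $D\to\infty$, we have $\E[a(n,m)-a(m,n)]\geq\lambda(B)+\eps$ for all $m<n$. Since $\lambda_\infty\leq\lambda_d(B)$ on $\mathcal A$, this contradicts Lemma~\ref{lm_random}.
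\end{proof}

\subsection{Harmonic averages}
\begin{proof}[Proof of Proposition~\ref{prop_harmonic}]
Assume that $\|B\|_\infty\leq1$. Fix $\eps\in(0,1)$, take $D$ from Lemma~\ref{lm_finite}, and let $\gamma=\lceil8/\eps\rceil$. Fix $L$, a number $N\geq8L/\eps$, and a sequence $(i_n,j_n)_{n\in\Z}$. Put $\bar\varphi(R)=\frac1R\sum_{l=1}^R\varphi(l)$. Call $R\in\{1,\dots,L\}$ \emph{exceptional} if $\bar\varphi(R)>\lambda(B)+3\eps$.

We claim that there are no exceptional $R_1,\dots,R_D$ with $R_{n+1}\geq\gamma R_n$. Suppose there are. Let $T_0,U_1,\dots,U_D$ be independent, with $T_0$ uniform on $\{1,\dots,N\}$ and $U_n$ uniform on $\{1,\dots,R_n\}$. Set $T_n=T_0+U_1+\dots+U_n$.

We use twice the following fact. If a sequence is bounded by $2$ in absolute value, then shifting a window of length $R$ by $s$ changes the average over the window by at most $4s/R$. Let $m<n$. First, $U_1+\dots+U_n\leq2L$, so averaging over $T_0$ gives
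$$\E\big[B(i_{T_n},j_{T_m})-B(i_{T_m},j_{T_n})\big]\geq\E\,\varphi(T_n-T_m)-\eps.$$
Second, $T_n-T_m=U_n+s$, where $s$ is independent of $U_n$ and $0\leq s\leq2R_n/\gamma$. Hence
$$\E\,\varphi(T_n-T_m)\geq\bar\varphi(R_n)-\eps>\lambda(B)+2\eps.$$
So the random sequence $(i_{T_n},j_{T_n})_{n=1}^D$ contradicts the choice of $D$, and the claim is proved.

By greedy selection, the exceptional numbers are covered by at most $D$ intervals of the form $[R,\gamma R)$. Summation by parts gives
$$\sum_{l=1}^L\frac{\varphi(l)}l=\bar\varphi(L)+\sum_{R=1}^{L-1}\frac{\bar\varphi(R)}{R+1}.$$
The weights on the right add up to $H_L$. In the last sum each of our intervals has weight at most $\ln\gamma$. Therefore
$$h_{N,L}(B)\leq\lambda(B)+3\eps+\frac{2(1+D\ln\gamma)}{H_L}\qquad\mbox{for }N\geq8L/\eps.$$
It remains to let $N\to\infty$, then $L\to\infty$, and then $\eps\to0$.
\end{proof}

For finitely many rows there is an explicit estimate. It uses the discrete Hilbert transform $Tf(n)=\sum_{m\neq n}f(m)/(n-m)$. R.~Ba\~nuelos and M.~Kwa\'snicki~\cite{BKw} proved that for $p\geq2$ the norm of $T$ on $\ell^p(\Z)$ equals $\pi\cot\frac{\pi}{2p}$, which is at most $2p$.

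\begin{proposition}\label{prop_finite_type}
Suppose $\|B\|_\infty\leq1$ and $B$ has at most $q$ different rows or at most $q$ different columns, where $q\geq3$. Then $h_{N,N}(B)\leq11\ln q/\ln(qN)$.
\end{proposition}
\begin{proof}
Consider
$$\sum_{n=1}^N\sum_{l=1}^N\frac1l\big[B(i_n,j_{n-l})-B(i_{n-l},j_n)\big].$$
The terms with $n\leq l$ contribute at most $2N$. The others add up to
$$\Sigma=\sum_{1\leq n,m\leq N,\ n\neq m}\frac{B(i_n,j_m)}{n-m}.$$
By symmetry it is enough to bound $|\Sigma|$ when all rows are among $B_1,\dots,B_q$. Put $f_r(m)=B_r(j_m)$ for $1\leq m\leq N$ and $f_r(m)=0$ otherwise. H\"older's inequality with $p=2\ln q$ gives
$$|\Sigma|\leq\sum_{n=1}^N\max_r|Tf_r(n)|\leq N^{1-\frac1p}\Big(\sum_{r=1}^q\|Tf_r\|_p^p\Big)^{\frac1p}\leq2p\,q^{\frac1p}N=4\sqrt e\,N\ln q.$$
So $h_{N,N}(B)\ln N\leq h_{N,N}(B)H_N\leq4\sqrt e\ln q+2\leq9\ln q$. Adding the inequality $h_{N,N}(B)\ln q\leq2\ln q$ finishes the proof.
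\end{proof}

\section{The error term: upper bounds}\label{sect_upper}
Here we prove Theorem~\ref{th_main} and the first part of Theorem~\ref{th_rate}. We assume without loss of generality that $\|A\|_\infty\leq1$.

\subsection{A strategy of the uninformed player}
\begin{proposition}\label{prop_strategy}
For every $L\in\N$ and $\eps>0$, Player~2 has a strategy $\tau$ such that for all $\sigma$ and $N$
$$g_N(\sigma,\tau)\leq\cav[\lu](\rho)+\int_Kh_{N,L}(A^k)\,d\rho(k)+\eps.$$
\end{proposition}

For finite $K$, one builds a strategy of Player~2 from a hyperplane supporting $\cav[u]$. The next lemma takes the place of that step.

\begin{lemma}\label{lm_dual}
Let $X$ be a countable set. For $x\in X$, let $\Phi_x$ be a nonempty convex set of Borel functions on $K$, all bounded by a common constant. Put $U(\mu)=\sup_x\inf_{\phi\in\Phi_x}\int\phi\,d\mu$. Then for every $\eps>0$ one can choose $\phi_x\in\Phi_x$ so that
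$$\int_K\sup_{x\in X}\phi_x\,d\rho\leq\cav[U](\rho)+\eps.$$
\end{lemma}
\begin{proof}
Let the common bound be $1$. For $f\in L^1_+(\rho)$, write $U(f)=\sup_x\inf_{\phi\in\Phi_x}\int\phi f\,d\rho$. Let $C(f)$ be the supremum of $\sum_sU(f_s)$ over finite decompositions $f=\sum_sf_s$ with $f_s\geq0$. Then $C\geq U$, $C(1)=\cav[U](\rho)$, and $C$ is superadditive and positively homogeneous. It is also $1$-Lipschitz. To see this, write $f_s=\pi_sf$ with $\pi_s\geq0$ and $\sum_s\pi_s=1$, and decompose another function $f'$ as $\sum_s\pi_sf'$.

Hence $\tilde C(g)=\sup_{f\geq0}\big(C(f)-\|f-g\|_1\big)$ is a superlinear extension of $C$ to $L^1(\rho)$, and $|\tilde C(g)|\leq\|g\|_1$. By the Hahn--Banach theorem, some linear functional majorizes $\tilde C$ and agrees with it at the function $1$. This functional is bounded, so it is given by a bounded Borel function $z$. Thus
$$\int z\,d\rho=\cav[U](\rho),\qquad\int zf\,d\rho\geq U(f)\quad\mbox{for all }f\geq0.$$

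Fix $x$. The convex set $\{\phi-z+g:\phi\in\Phi_x,\ g\in L^1_+(\rho)\}$ has $0$ in its closure. Otherwise it could be strictly separated from $0$ by some $f\in L^\infty(\rho)$, necessarily nonnegative. This would give $\inf_{\phi\in\Phi_x}\int\phi f\,d\rho>\int zf\,d\rho\geq U(f)$, which is impossible.

So we can choose $\phi_x$ with $\sum_x\|(\phi_x-z)_+\|_1\leq\eps$. Finally, $\sup_x\phi_x\leq z+\sum_x(\phi_x-z)_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_strategy}]
Let $w_l=1/(lH_L)$ for $l=1,\dots,L$. Let $X\subset\Delta(I)$ be the countable set of all averages of $L$ pure actions with these weights. Apply Lemma~\ref{lm_dual} to $\Phi_x=\{k\mapsto A^k(x,y):y\in\Delta(J)\}$. In this case $U\leq\lu$. We get replies $y(x)\in\Delta(J)$ such that the function $z(k)=\sup_{x\in X}A^k(x,y(x))$ satisfies
$$\int z\,d\rho\leq\cav[\lu](\rho)+\eps.$$

For $n\leq0$, let $i_n$ be an arbitrary fixed action. Define
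$$x_n=\sum_{l=1}^Lw_l\,\delta_{i_{n-l}},\qquad y_n=y(x_n),\qquad\bar y_n=\sum_{l=1}^Lw_l\,y_{n-l}.$$
At stage $n$ Player~2 uses $\bar y_n$, which depends on past actions only. Given the state and the history, $i_n$ and $j_n$ are independent. So the expected payoff at stage $n$ is $\E A^k(i_n,\bar y_n)$. Since $A^k(x_n,y_n)\leq z(k)$, along every play
$$A^k(i_n,\bar y_n)\leq z(k)+\sum_{l=1}^Lw_l\big[A^k(i_n,y_{n-l})-A^k(i_{n-l},y_n)\big].$$
The average of the last sum over $n=1,\dots,N$ is affine in the vectors $y_m$. It is at most $h_{N,L}(A^k)$ when they are pure, and hence always. Taking expectations completes the proof.
\end{proof}

\subsection{Existence of the values}
\begin{proposition}\label{prop_values}
If $\lambda_\infty(A^k)=0$ for $\rho$-almost all $k$, then $u(\rho)$ and all $v_N(\rho)$ exist.
\end{proposition}

We use the minimax theorem of K.~Fan~\cite{Fan} in the following form. A concave-convex function on a product of convex sets has a value if one of the sets is a finite-dimensional simplex and the function is continuous in that variable.

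\begin{lemma}\label{lm_one_stage}
Suppose $\lambda_\infty(A^k)=0$ for $\rho$-almost all $k$. Let $\Pi$ be a nonempty convex set of Borel maps $K\to\Delta(I)$, and let $W$ be a bounded concave function on $\Pi$. Then the game on $\Pi\times\Delta(J)$ with payoff
$$G(\pi,y)=\int A^k(\pi(k),y)\,d\rho(k)+W(\pi)$$
has a value.
\end{lemma}
\begin{proof}
Suppose that its lower and upper values satisfy $\overline G-\underline G>4\eps>0$. We choose $\pi^1,y_1,\pi^2,y_2,\dots$ so that
$$G(\pi^n,y_m)\geq\overline G-\eps\quad(m<n),\qquad G(\pi^m,y_n)\leq\underline G+\eps\quad(m\leq n).$$
To find $\pi^n$, apply the minimax theorem with Player~2 restricted to mixtures of $y_1,\dots,y_{n-1}$. To find $y_n$, apply it with Player~1 restricted to lotteries over $\pi^1,\dots,\pi^n$. By concavity such lotteries guarantee at most $\underline G$.

Pass to a subsequence along which $W(\pi^n)$ varies by at most $\eps$. Draw $k$ from $\rho$, and then draw $i_n$ from $\pi^n(k)$ and $j_n$ from $y_n$, independently. The random matrix $a(n,m)=A^k(i_n,j_m)$ has $\lambda_\infty(a)=0$ almost surely. But $\E[a(n,m)-a(m,n)]\geq\eps$ for all $m<n$, contrary to Lemma~\ref{lm_random}.
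\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_values}]
Lemma~\ref{lm_one_stage} with constant maps $\pi$ and $W=0$ shows that $u(\rho)$ exists. For $v_N$ we work with total payoffs. We use induction on $N$, for all priors satisfying the assumption, starting from the trivial case $N=0$.

Let $\psi_\tau(k)$ be the supremum of the total payoffs that Player~1 can get in state $k$ in $N$ stages against $\tau$. Backward induction shows that $\psi_\tau$ is Borel and that nearly best replies can be chosen Borel in $k$. Put $V(f)=\inf_\tau\int\psi_\tau f\,d\rho$ for $f\in L^1_+(\rho)$. This function is superlinear. For a probability density $f$ it equals $Nv_N(f\rho)$, by the induction hypothesis.

Let $\Pi$ consist of all Borel maps $\pi=(\pi_i)_{i\in I}:K\to\Delta(I)$, and let $W(\pi)=\sum_iV(\pi_i)$. Denote by $G^*$ the value given by Lemma~\ref{lm_one_stage}. In $N+1$ stages Player~1 can guarantee any amount below $G^*$. He starts with a nearly optimal $\pi$ and continues nearly optimally for the resulting posterior.

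Now fix $y$ with $\sup_\pi G(\pi,y)\leq G^*+\eps$. For $i\in I$, let $\Phi_i$ be the set of Borel functions $\phi$ such that, for some $\tau$,
$$A^k(i,y)+\psi_\tau(k)\leq\phi(k)\leq N+1\quad\mbox{for all }k.$$
This set is convex because Player~2 can mix strategies. The corresponding function $U$ is $U(f)=\sup_i\big(\int A^k(i,y)f(k)\,d\rho(k)+V(f)\big)$. Merging the parts of a decomposition that use the same $i$, we see that $\cav[U](\rho)\leq\sup_\pi G(\pi,y)$. So Lemma~\ref{lm_dual} gives strategies $\tau_i$ with
$$\int\sup_i\big(A^k(i,y)+\psi_{\tau_i}(k)\big)\,d\rho(k)\leq G^*+2\eps.$$
Player~2 guarantees this amount by playing $y$ and then $\tau_{i_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Proposition~\ref{prop_strategy} and Fatou's lemma give, for every $L$,
$$\uv_\infty(\rho)\leq\cav[\lu](\rho)+\int\limsup_{N\to\infty}h_{N,L}(A^k)\,d\rho(k).$$
Let $L\to\infty$. Fatou's lemma and Proposition~\ref{prop_harmonic} yield~(\ref{eq_main}). If almost all $A^k$ are stable, then Proposition~\ref{prop_values} applies to every $\mu\ll\rho$, and all terms of~(\ref{eq_chain}) coincide.
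\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_rate}, part (1)]
Use Proposition~\ref{prop_strategy} with $L=N$ together with Proposition~\ref{prop_finite_type}, and let $\eps\to0$.
\end{proof}

\section{The error term: anomalous behavior}\label{sect_lower}
\subsection{The game with tickets}\label{subsect_tickets}
We construct the extension required in Theorem~\ref{th_converse}. The fees have two purposes. They let Player~2 use a step of a ladder safely only after Player~1 has shown it. They also make Player~1 reveal a damaging secret if he shows steps of two different ladders.

Assume that $\|A\|_\infty\leq1$, and let $\delta=\eps/18$. For every $k$ there is $\beta_0\in\delta\Z$ such that sequences of every finite length satisfy
$$A^k(i_n,j_m)\leq\beta_0\quad(m\geq n),\qquad A^k(i_n,j_m)\geq\beta_0+\lambda(A^k)-2\delta\quad(m<n).$$
Indeed, take for each length a sequence with gap at least $\lambda(A^k)-\delta$, and round $\max_{m\geq n}A^k(i_n,j_m)$ up to $\delta\Z$. One of the finitely many possible results occurs for infinitely many lengths.

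Take the least such $\beta_0$. For each $d\geq2$, let $(i^d_n(k),j^d_n(k))_{n=1}^d$ be the first suitable sequence in a fixed enumeration. These are Borel functions of $k$. Put
$$\alpha(k)=\inf_{d}\ \min_{m<n}A^k\big(i^d_n(k),j^d_m(k)\big),\qquad\beta(k)=\sup_{d}\ \max_{m\geq n}A^k\big(i^d_n(k),j^d_m(k)\big).$$
Both functions take values in $[-1,1]$, and
\begin{equation}\label{eq_alpha_beta}
\int(\alpha-\beta)\,d\rho\geq\Lambda(\Gamma,\rho)-2\delta.
\end{equation}

The additional state $\xi$ consists of independent fair bits: a \emph{secret} $\theta$, bits $\zeta_1,\zeta_2,\dots$, and \emph{passwords} $\eta_{d,n}$ for $d\geq2$ and $1\leq n\leq d$. Writing $\oplus$ for addition modulo $2$, let
$$s^d=(\zeta_1,\dots,\zeta_{d-1},\,\zeta_d\oplus\theta).$$
Each $s^d$ is independent of $\theta$, but $\theta=s^d_d\oplus s^{d'}_d$ whenever $d<d'$.

A \emph{ticket} is a tuple $t=(d,n,i,j,s,e)$ with $d\geq2$, $1\leq n\leq d$, $i\in I$, $j\in J$, $s\in\{0,1\}^d$ and $e\in\{0,1\}$. We call $d$ its \emph{series} and $n$ its \emph{number}. The ticket is \emph{valid} in state $(k,\xi)$ if
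$$(i,j,s,e)=\big(i^d_n(k),\,j^d_n(k),\,s^d,\,\eta_{d,n}\big).$$
The extension $\Gamma'$ is defined as follows.
\begin{itemize}
\item Player~1 chooses a ticket, which counts as its row $i$. He pays $8/\delta$ if it is invalid and nothing otherwise.
\item Player~2 chooses either a ticket or a guess of $\theta$. A ticket counts as its column $j$, and he pays $4$ if it is invalid and nothing otherwise. A guess counts as some fixed column. Its fee is $-2$ if it is right and $6$ if it is wrong.
\end{itemize}

\begin{lemma}\label{lm_ticket_lower}
$\lv'_N(\rho')\geq\int\alpha\,d\rho$ for all $N$.
\end{lemma}
\begin{proof}
Fix $d>N$. At stage $n$, Player~1 chooses the valid ticket of series $d$ and number $n$. Condition on $k$, on the history, and on the action of Player~2 at stage $n$. The secret and each password not yet shown remain uniformly distributed.

If Player~2 repeats a ticket already shown by Player~1, the payoff is $A^k(i^d_n(k),j^d_m(k))$ for some $m<n$, so it is at least $\alpha(k)$. Any other ticket is invalid with conditional probability at least $1/2$, and a guess is wrong with conditional probability $1/2$. In these cases the expected fee is at least $2$, so the expected payoff is at least $1\geq\alpha(k)$.
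\end{proof}

\begin{lemma}\label{lm_ticket_u}
There is a Borel map $\chi:\Delta(K\times\Xi)\to J'$ such that for every $\mu$ and every ticket $t$
$$A'^{\,\mu}(t,\chi(\mu))\leq\int\beta\,d\mu+16\delta.$$
\end{lemma}
\begin{proof}
Call a ticket \emph{reliable} if it is invalid with $\mu$-probability at most $\delta$. Against any action, an unreliable ticket gives Player~1 at most $1+6-8=-1$. So only reliable tickets $t$ need to be considered. If there are none, $\chi(\mu)$ is any fixed action.

Suppose there are reliable tickets of two different series. Both are valid with probability at least $1-2\delta$, and then they determine $\theta$. Let $\chi(\mu)$ be the corresponding guess. The payoff is at most $1-2+8\cdot2\delta=-1+16\delta$.

In the remaining case all reliable tickets have the same series. Let $\chi(\mu)$ be one with the largest number. With probability at least $1-2\delta$, both $t$ and $\chi(\mu)$ are valid, and then the payoff is at most $\beta(k)$. In any case it is at most $5\leq\beta(k)+6$. So its mean is at most $\int\beta\,d\mu+12\delta$.

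If all choices follow a fixed enumeration, $\chi$ is Borel.
\end{proof}

\begin{lemma}\label{lm_ticket_maxmin}
$\lv'_\infty(\rho')\leq\int\beta\,d\rho+16\delta$.
\end{lemma}
\begin{proof}
Fix $\sigma$, and denote the actions of Player~1 by $t_n$. At stage $n$, let Player~2 choose an action that minimizes, up to $1/n$, the expected payoff of this stage given the history.

Let $\mu$ be the conditional law of $(k,\xi)$ given the whole infinite history. The random action $\chi(\mu)$ takes countably many values. Hence there are actions $\chi_n$, depending only on the history before stage $n$, such that the probability of $\chi_n\neq\chi(\mu)$ tends to zero. The expected payoff at stage $n$ is therefore at most
$$\E A'^{\,k,\xi}(t_n,\chi_n)+\frac1n=\E A'^{\,k,\xi}(t_n,\chi(\mu))+o(1)=\E A'^{\,\mu}(t_n,\chi(\mu))+o(1).$$
By Lemma~\ref{lm_ticket_u} this is at most $\int\beta\,d\rho+16\delta+o(1)$.
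\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_converse}]
By Lemma~\ref{lm_ticket_u}, $\uu'(\mu)$ is majorized by the affine function $\int\beta\,d\mu+16\delta$. Hence $\cav[\uu'](\rho')\leq\int\beta\,d\rho+16\delta$. It remains to combine this with Lemmas~\ref{lm_ticket_lower} and~\ref{lm_ticket_maxmin} and inequality~(\ref{eq_alpha_beta}).
\end{proof}

\begin{remark}\label{rem_block}
This failure is not caused by a lack of values. Let $B$ be block diagonal, with one block $(\mathbf 1_{\{m<n\}})_{n,m\leq d}$ for each $d$. Then $\lambda(B)=1$. Also $\lambda_\infty(B)=0$, because every column contains finitely many ones. Apply Theorem~\ref{th_converse} to the one-state game $B$ with $\eps<1$. By Proposition~\ref{prop_values}, the values $u'$ and $v'_N$ of the extension exist for every prior. Yet at $\rho'$ the error term is at least $1-\eps$ for all $N$, and there is no uniform value.
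\end{remark}

\subsection{The card game}\label{subsect_cards}
Let $q\geq3$, $I=J=\N$ and $K=(\Z/q\Z)^{\N}$. We think of $k_i$ as the face of card $i$. Under $\rho$ the faces are independent with common law $\varkappa$, the equal mixture of the point mass at $0$ and the uniform law. The payoff is
$$A^k(i,j)=f(k_i-k_j),$$
where $f$ is the $q$-periodic function on $\Z$ that equals $1$ on $(0,q/2)$, equals $-1$ on $(q/2,q)$, and vanishes at the other integers of $[0,q)$. For $q=3$ this is the game described in the introduction.

Each $A^k$ has at most $q$ different rows and at most $q$ different columns, so all values exist. The matrices are antisymmetric, so $u\equiv0$.

Player~2 can always name a card that Player~1 used earlier. Player~1 therefore needs a random sequence of faces in which each term beats every earlier one on average. He gets it by going around $\Z/q\Z$ at a secret speed.

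\begin{lemma}\label{lm_rotation}
There are random faces $r_0=0,r_1,\dots,r_N$ such that
$$\E f(r_n-r_m)\geq c_N:=\frac{\ln(q/2)}{4\ln(qN)}\qquad\mbox{for all }0\leq m<n\leq N.$$
\end{lemma}
\begin{proof}
Extend $f$ to $\R$ by linear interpolation, and let $S(t)=\int_0^tf$. The extension is odd, $q$-periodic and nonnegative on $[0,q/2]$. Hence $S\geq0$ everywhere. Let $b\geq1$ be the largest integer strictly below $q/2$. Then $S(t)=t-\frac12$ on $[1,b]$, and $S(t)\geq b-\frac12\geq\frac{b+1}4$ on $[b,q/2]$. Thus $S(t)\geq t/4$ on $[1,q/2]$.

Let $U,V,R$ be independent, with $U$ and $V$ uniform on $[0,1)$ and $\ln R$ uniform on $[-\ln N,\ln q]$. Put $r_n=\lfloor nVR+U\rfloor\bmod q$, and let $l=n-m$. The mean of $f(r_n-r_m)$ over $U$ is $f(lVR)$. Its mean over $V$ is $S(lR)/(lR)$. Therefore
$$\E f(r_n-r_m)=\frac1{\ln(qN)}\int_{l/N}^{ql}\frac{S(t)}{t^2}\,dt\geq\frac1{\ln(qN)}\int_1^{q/2}\frac{dt}{4t}=c_N.$$
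\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_rate}, part (2)]
Take disjoint sets of cards $D_1,\dots,D_N$, each of size $M$. Player~1 privately draws $r=(r_n)$ as in Lemma~\ref{lm_rotation}, independently of $k$. At stage $n$ he names a uniformly chosen card of $D_n$ with face $r_n$. If there is none, he names any card.

We compare the resulting law of $(r,k,i_1,\dots,i_N)$ with an auxiliary one. In the auxiliary law the $i_n$ are uniform on $D_n$, independent of each other and of $r$. Card $i_n$ gets face $r_n$, and all other cards get independent faces with law $\varkappa$. Given $r$, the auxiliary law of $k$ has density
$$\prod_{n=1}^N\frac{\#\{i\in D_n:k_i=r_n\}}{M\varkappa(r_n)}$$
with respect to $\rho$. By the law of large numbers this density tends to $1$ in $L^1(\rho)$ as $M\to\infty$. Given $(r,k)$, the auxiliary law of $(i_n)$ is the one Player~1 uses. So the total variation distance between the two laws tends to zero. Up to an error $o(1)$, uniform in $\tau$, we may compute payoffs under the auxiliary law.

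Under this law the actions of both players are jointly independent of $r$. The probability that $j_n\in\{i_n,\dots,i_N\}$ is at most $1/M$. Condition on all the actions. If $j_n=i_m$ with $m<n$, the expected payoff at stage $n$ is $\E f(r_n-r_m)\geq c_N$. If $j_n\notin\{i_1,\dots,i_N\}$, its face has law $\varkappa$ and is independent of $r$. Since $f$ has zero mean over a period, the expected payoff is then $\frac12\E f(r_n-r_0)\geq c_N/2$.

Letting $M\to\infty$, we get
$$\err[\Gamma_N(\rho)]=v_N(\rho)\geq\frac{\ln(q/2)}{8\ln(qN)}\geq\frac1{22}\cdot\frac{\ln q}{\ln(qN)}.$$
\end{proof}

\section{Concluding remarks}\label{sect_conclusion}
There are now two separate reasons for the Aumann--Maschler theorem to hold. The classical one is that Player~2 has little to learn. The new one is that in a stable game a suitably delayed reply is, on average, as good as a timely one. The two reasons cannot be combined by adding payoffs. The payoff in Remark~\ref{rem_block} is the sum of a matrix that does not depend on the state and a matrix of fees that is stable in every state. The theorem holds for each summand and fails for the sum. We do not know a structural condition that is necessary and sufficient for one given game, without reference to its extensions.

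Theorem~\ref{th_rate} leaves open the case $q=2$. The upper bound for $q=3$ applies to it, but our lower bound needs a cycle of at least three faces. For general stable matrices, Lemma~\ref{lm_finite} is proved by compactness and gives no explicit rate. It would be interesting to find the sharp rate in terms of the sequence $\lambda_d(A^k)$.

Finally, one can ask whether stability of the stage games also ensures that the values converge when each player has private information from an uncountable set.

\end{document}
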